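\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{\textbf{H}\hspace{-3pt}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\pil}{\pi^{\lambda}}
\newcommand{\Ul}{U^{\lambda}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{An elementary proof of the complexity bound for proximal Langevin Monte Carlo on a convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
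\maketitle

\begin{abstract}
Brosse, Durmus, Moulines and Pereyra proved that the Moreau--Yosida unadjusted Langevin algorithm samples a log-concave distribution on a convex body of $\R^d$, within $\varepsilon$ in total variation, in $\tilde{\mathcal O}(d^5\varepsilon^{-6})$ iterations. We give a short, self-contained proof of this theorem, for the last iterate and from any starting point. It consists of three estimates obtained by integration by parts, joined by a telescoping sum. It needs no diffusion process, reflection coupling, optimal transport or isoperimetry. A few more lines lower the bound to $\tilde{\mathcal O}(d^4\varepsilon^{-4})$.
\end{abstract}

\section{Introduction}

A Bayesian model with a log-concave posterior and convex constraints on its parameters leads to a density proportional to $\mathrm e^{-f}$ on a convex set $\K$. The unadjusted Langevin algorithm does not apply directly, because the potential is infinite outside $\K$. The remedy proposed in \cite{DMP18} is to replace the constraint by a quadratic penalty on the distance to $\K$. Brosse, Durmus, Moulines and Pereyra \cite[Theorem 2]{BDMP17} showed that, for a convex body $\K$, the resulting chain is close to its target after $\tilde{\mathcal O}(d^5)$ steps.

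Their proof passes through the Langevin diffusion. One must show that the diffusion mixes and that the chain follows it, and both facts are imported from \cite{DM17}. The present note works with the chain alone. We show that its kernel flattens Lipschitz functions, and that one step barely moves the penalised target. Together with a bound on the mass that this target puts outside $\K$, these two facts give the theorem.

Section~\ref{sec:myula} describes the algorithm, states the theorem and discusses earlier work. Section~\ref{sec:dist} treats the error due to the penalty, and Section~\ref{sec:conv} the convergence of the chain. The estimates stated there are proved in Section~\ref{sec:proofs}.

\section{The Moreau--Yosida Unadjusted Langevin Algorithm}
\label{sec:myula}

\subsection{Presentation of the algorithm}

Write $|\cdot|$ for the Euclidean norm and $\mathrm B(x,r)$ for the closed ball. The target $\pi$ has density proportional to $\mathrm e^{-f}\mathbf 1_{\K}$. The two assumptions of \cite[Theorem 2]{BDMP17} are in force throughout.

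\begin{assumption}
$f:\R^d\to\R$ is convex and differentiable, and $\nabla f$ is $L_f$-Lipschitz.
\end{assumption}

\begin{assumption}
$\K$ is closed and convex, and $\mathrm B(0,r)\subset\K\subset\mathrm B(0,R)$ with $0<r\le R$.
\end{assumption}

Fix any point $a$ with $\mathrm B(a,r)\subset\K$, for instance $a=0$, and put
\[
\Delta=f(a)-\min_{\K}f\in[0,\infty).
\]
Let $\proj$ be the projection onto $\K$, which is $1$-Lipschitz, and let $\rho(x)=|x-\proj x|$. For $\lambda>0$, the penalised potential and its gradient are
\[
\Ul=f+\frac{\rho^2}{2\lambda},\qquad \nabla\Ul(x)=\nabla f(x)+\frac{x-\proj x}{\lambda}.
\]
The function $\Ul$ is convex, and its gradient is $L$-Lipschitz with $L=L_f+\lambda^{-1}$. Since $f$ has an affine minorant and $\rho(x)\ge|x|-R$, the function $\mathrm e^{-\Ul}$ has Gaussian tails. Let $\pil$ be the probability measure proportional to it. The algorithm, called MYULA, is the Markov chain
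\begin{equation}\label{eq:chain}
X_{k+1}=T(X_k)+\sqrt{2\gamma}\,Z_{k+1},\qquad T(x)=x-\gamma\nabla\Ul(x),
\end{equation}
where $\gamma>0$ and $Z,Z_1,Z_2,\dots$ are independent standard Gaussian vectors. We denote its kernel by $P$ (it is $R_\gamma$ in \cite{BDMP17}).

Derivatives of Lipschitz maps are understood almost everywhere. Recall that they agree with the weak derivatives, and that the Lipschitz constant $\Lip(\cdot)$ is the essential supremum of the operator norm of the derivative. In particular $\nabla^2f$ and $\nabla^2\Ul$ are symmetric, with eigenvalues in $[0,L_f]$ and $[0,L]$ respectively. Our main tool is integration by parts:
\begin{equation}\label{eq:ibp}
\pil\big(\ps{F}{\nabla\Ul}\big)=\pil(\dv F),\qquad \E\ps{F(Z)}{Z}=\E\dv F(Z),
\end{equation}
for every locally Lipschitz $F:\R^d\to\R^d$ such that $F$ and $\dv F$ grow at most polynomially.

\subsection{Context and contributions}

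As in \cite{BDMP17}, total variation is normalised by $\tv{\mu-\mu'}=\sup_{|h|\le1}|\mu(h)-\mu'(h)|$. The supremum may be restricted to Lipschitz functions $h$. The notation $\tilde{\mathcal O}$ hides logarithmic factors, and parameters that are not displayed are held fixed.

\begin{theorem}\label{thm:main}
Assume \textbf{H}1 and \textbf{H}2. Let $\varepsilon\in(0,1]$ and
\[
\lambda=\Big(\frac{\varepsilon r}{18(d+\Delta)}\Big)^2,\qquad \gamma=\Big(\frac{\varepsilon}{27RB}\Big)^2,
\]
where $B$ is either $B_1=\sqrt d\,L$ or $B_2=2dL_f+\varepsilon/\lambda$. Then $\gamma<\lambda(1+L_f^2\lambda^2)^{-1}$ and, for every $x\in\R^d$,
\[
\tv{\delta_xP^n-\pi}\le\varepsilon\qquad\text{for all}\quad n\ge\frac{10^4R^4B^2}{\varepsilon^2}\,\log_2\frac{3(1+|x|/R)}{\varepsilon}.
\]
\end{theorem}

With $B=B_1$ the threshold is $\tilde{\mathcal O}(d^5\varepsilon^{-6})$. This is \cite[Theorem 2]{BDMP17}, with the dependence on the other parameters reported in Tables 1 and 2 of that paper (see Remark~\ref{rem:delta} and Table~\ref{tab}). With $B=B_2$ the threshold is $\tilde{\mathcal O}(d^4\varepsilon^{-4})$. We do not claim that this order is optimal.

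The theorem of \cite{BDMP17} improved on the bounds $\tilde{\mathcal O}(d^7)$ and $\tilde{\mathcal O}(d^{12})$ obtained in \cite{BEL18} for the projected Langevin algorithm, with uniform and log-concave targets respectively. Its original proof compares $\pil$ with $\pi$ by integrating over the parallel bodies of $\K$. It then invokes a theorem of \cite{DM17}, which rests on reflection coupling for the diffusion, Lyapunov estimates and Girsanov's formula.

Later work offers other ways to analyse such chains. The method of \cite{DMM19} uses the gradient flow structure of the entropy in Wasserstein space. Its bounds are linear in $Ld$, which here is of order $d^3$, but for merely convex potentials they concern an average of the laws of the iterates. The last iterate is treated in \cite{AC24}, by combining local comparisons with the diffusion and a shifted chain rule for relative entropy. Penalised algorithms are studied further in \cite{GHZ22}. The recent Wasserstein bounds of \cite{PW26,XZ26a,XZ26b} assume strong convexity, and the last two also assume a Lipschitz nonsmooth term, which excludes a hard constraint. The proof below imports no result on the convergence of a chain or a diffusion.

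Several of its ideas are borrowed.
\begin{itemize}
\item Inequality \eqref{eq:reverse} and its proof are a discrete-time version of the reverse local Poincar\'e inequality \cite[Theorem 4.7.2]{BGL14}, a familiar tool for log-concave measures \cite{CG18}. Related regularity and mixing bounds for discrete Langevin chains are proved in \cite{AT23,AC23,LMM23}.
\item Summing one-step errors against a contracting kernel is standard in perturbation theory \cite{RS18,DE24}. Integration by parts is applied to the error of an Euler step in \cite{MFWB19,CCNW24}.
\item The proof of Proposition~\ref{prop:dist} is in the spirit of Stein's method. Its convexity step \eqref{eq:radial} adapts the dilation argument of \cite[Proposition 4]{BDMP17}.
\item The idea of charging MYULA for the average of the curvature rather than its maximum, which lies behind $B_2$, appears in \cite{XZ26a,XZ26b}.
\end{itemize}
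The contribution of this note is to make these ideas into a complete elementary proof. The main points are the test field of Section~\ref{sec:proof-dist}, the use of \eqref{eq:reverse} for both smoothing and contraction, and the exact formula \eqref{eq:exact}.

\section{Distance between $\pi$ and $\pil$}
\label{sec:dist}

The measure $\pi$ is $\pil$ conditioned on $\K$, so $\tv{\pil-\pi}=2\pil(\K^c)$. This mass is controlled by
\[
\eta=(d+\Delta)\sqrt\lambda/r .
\]

\begin{proposition}\label{prop:dist}
For all $\lambda>0$, $\pil(\K^c)\le4\eta/3$. In particular $\tv{\pil-\pi}\le3\eta$.
\end{proposition}

\begin{proof}
See Section~\ref{sec:proof-dist}.
\end{proof}

\begin{remark}\label{rem:delta}
In \cite{BDMP17} the influence of $f$ is measured by one of two constants, and both are covered. The constant $\Delta_2$ is an upper bound on $\Delta$ for a particular choice of $a$. The constant $\Delta_1>0$ satisfies $\Delta_1\le\exp(\inf_{\K^c}f-\max_\K f)$, so $\Delta_1\le1$ by continuity of $f$. Let $p=\pil(\K^c)$, and let $p_0$ be the same mass for $f=0$. Then $p/(1-p)\le\Delta_1^{-1}p_0/(1-p_0)$, whence $p\le p_0/\Delta_1$. Thus Proposition~\ref{prop:dist}, and with it Theorem~\ref{thm:main} for $B=B_1$, also hold with $d/\Delta_1$ in place of $d+\Delta$.
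\end{remark}

\section{Convergence analysis of MYULA}
\label{sec:conv}

\subsection{Convergence in total variation}

With $\|\cdot\|_{\mathrm F}$ the Frobenius norm, set
\[
D=(4R^2+2\lambda d)^{1/2},\qquad A=\pil\big(\|\nabla^2\Ul\|_{\mathrm F}\big)\le\sqrt d\,L .
\]
The first lemma says that $P$ flattens functions, and the second that $\pil$ is almost invariant.

\begin{lemma}\label{lem:flat}
If $\gamma\le1/L$, then for every bounded Lipschitz $u$ and every $n\ge1$,
\[
\Lip(P^nu)\le(2\gamma n)^{-1/2}\min\{\|u\|_\infty,\ D\Lip(u)\}.
\]
\end{lemma}

\begin{lemma}\label{lem:step}
For every bounded Lipschitz $u$,
\[
|\pil(Pu-u)|\le\gamma A\min\{\|u\|_\infty,\ \tfrac12\sqrt\gamma\Lip(u)\}.
\]
\end{lemma}

They are proved in Sections~\ref{sec:proof-flat} and~\ref{sec:proof-step}, and they combine as follows.

\begin{proposition}\label{prop:conv}
Let $\gamma\le1/L$ and $m=\lceil2D^2/\gamma\rceil$. For all $x\in\R^d$ and $n\ge m$,
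\begin{equation}\label{eq:conv}
\tv{\delta_xP^n-\pi}\le2^{-\lfloor n/m\rfloor}\,\frac{|x|+R}{D}+2\tv{\pil-\pi}+3AD\sqrt\gamma .
\end{equation}
\end{proposition}

\begin{proof}
Since $\gamma\le\lambda\le D^2/2$, we have $m\le5D^2/(2\gamma)$. Let $h$ be Lipschitz with $|h|\le1$, and put $\ell_k=\Lip(P^kh)$. For $k\ge1$, the two halves of Lemma~\ref{lem:flat} give $\ell_k\le(2\gamma k)^{-1/2}$ and $\ell_{k+m}\le\ell_k/2$. The first of these bounds is at most $1/(2D)$ when $k\ge m$. Hence
\[
\ell_n\le\frac{2^{-\lfloor n/m\rfloor}}{D},\qquad
\sum_{k\ge1}\ell_k\le2\sum_{k=1}^m\frac1{\sqrt{2\gamma k}}\le4\sqrt{\frac m{2\gamma}}\le\frac{2\sqrt5\,D}{\gamma}.
\]
Now write
\[
P^nh(x)-\pi(h)=\big[P^nh(x)-\pi(P^nh)\big]+(\pi-\pil)(P^nh-h)+\sum_{k=0}^{n-1}\pil(P^{k+1}h-P^kh).
\]
In absolute value, the first term is at most $\ell_n(|x|+R)$ and the second at most $2\tv{\pil-\pi}$. For the sum, apply Lemma~\ref{lem:step} to $u=P^kh$, with the supremum norm for $k=0$ and the Lipschitz constant for $k\ge1$. This gives at most $\gamma A+\sqrt5AD\sqrt\gamma\le3AD\sqrt\gamma$.
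\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The choice of $\lambda$ gives $\eta=\varepsilon/18$ and $2\lambda d\le R^2$, so $2R\le D\le\sqrt5R$. As $B\ge\varepsilon L$,
\[
\gamma\le\frac1{(27RL)^2}<\frac1{\lambda L^2}=\frac{\lambda}{(1+\lambda L_f)^2}\le\min\Big\{\frac1L,\ \frac\lambda{1+L_f^2\lambda^2}\Big\}.
\]
Moreover $A\le B$. This was noted above for $B_1$, and follows from Proposition~\ref{prop:curv} below for $B_2$. The third term of \eqref{eq:conv} is therefore at most $\varepsilon/3$, and so is the second by Proposition~\ref{prop:dist}. Finally $m\le13R^2/\gamma\le10^4R^4B^2\varepsilon^{-2}$. For the stated values of $n$ we thus have $n\ge m$, and the first term is at most $2^{-n/m}(1+|x|/R)\le\varepsilon/3$.
\end{proof}

\subsection{From $d^5$ to $d^4$}

The bound $A\le\sqrt d\,L$ ignores that the penalty vanishes on $\K$, which carries most of the mass. The next estimate takes this into account. It is not needed to recover the theorem of \cite{BDMP17}.

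\begin{proposition}\label{prop:curv}
If $\eta\le1/2$, then $A\le2dL_f+5\eta/\lambda$.
\end{proposition}

\begin{proof}
See Section~\ref{sec:proof-curv}.
\end{proof}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $d\to\infty$ & $\varepsilon\to0$ & $R\to\infty$ & $r\to0$ & $\Delta_2\to\infty$\\
\hline
\cite{BDMP17} & $d^5$ & $\varepsilon^{-6}$ & $R^4$ & $r^{-4}$ & $\Delta_2^4$\\
\hline
Theorem~\ref{thm:main}, $B=B_1$ & $d^5$ & $\varepsilon^{-6}$ & $R^4$ & $r^{-4}$ & $\Delta_2^4$\\
\hline
Theorem~\ref{thm:main}, $B=B_2$ & $d^4$ & $\varepsilon^{-4}$ & $R^4$ & $r^{-4}$ & $\Delta_2^4$\\
\hline
\end{tabular}
\caption{Iterations sufficient for accuracy $\varepsilon$, up to logarithmic factors.}
\label{tab}
\end{table}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:dist}}
\label{sec:proof-dist}

The radius $R$ plays no role here, so we may translate and assume $a=0$. For $x\notin\K$, let $\nu=(x-\proj x)/\rho=\nabla\rho(x)$. Since $r\nu\in\K$, the characterisation of the projection gives $\ps{r\nu-\proj x}{\nu}\le0$, and hence $\ps{x}{\nu}\ge r$. Also, $z=x/(1+\rho/r)$ is a convex combination of $\proj x$ and $r\nu$, so $z\in\K$. By convexity of $t\mapsto f(tz)$,
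\begin{equation}\label{eq:radial}
\ps{x}{\nabla f(x)}\ge(1+\rho/r)\big(f(z)-f(0)\big)\ge-(1+\rho/r)\Delta .
\end{equation}
This holds for $x\in\K$ too, with $z=x$.

Put $s=\rho/\sqrt\lambda$. Let $\varphi\ge0$ be a smooth Lipschitz function on $[0,\infty)$ with $t\varphi(t)\ge\varphi'(t)$ for all $t$. Applying \eqref{eq:ibp} to $F(x)=\varphi(s(x))\,x$ gives
\[
\int_{\K^c}\big(s\varphi(s)-\varphi'(s)\big)\frac{\ps{x}{\nu}}{\sqrt\lambda}\,\mathrm d\pil=\int\varphi(s)\big(d-\ps{x}{\nabla f(x)}\big)\,\mathrm d\pil .
\]
On the left use $\ps{x}{\nu}\ge r$. On the right use \eqref{eq:radial} and $\rho/r\le\eta s$. The result is
\begin{equation}\label{eq:stein}
\int_{\K^c}\big(s\varphi(s)-\varphi'(s)\big)\,\mathrm d\pil\le\eta\int(1+\eta s)\varphi(s)\,\mathrm d\pil .
\end{equation}
We may assume $\eta\le1$, as the claim is trivial otherwise. Take $\varphi(s)=1/(1+s)$. Then $s\varphi-\varphi'=1-\varphi+\varphi^2\ge3/4$ and $(1+\eta s)\varphi\le1$, so $\frac34\pil(\K^c)\le\eta$. \qed

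\subsection{Proof of Lemma~\ref{lem:flat}}
\label{sec:proof-flat}

Let $\theta=\gamma/\lambda\in(0,1]$, and write $T=S+\theta\proj$ with $S(x)=(1-\theta)x-\gamma\nabla f(x)$. The condition $\gamma\le1/L$ means $\gamma L_f\le1-\theta$, so the symmetric Jacobian of $S$ has eigenvalues in $[0,1-\theta]$. Thus $T$ is $1$-Lipschitz and, by convexity of the square,
\[
|T(x)-T(y)|^2\le\big((1-\theta)|x-y|+2\theta R\big)^2\le(1-\theta)|x-y|^2+4\theta R^2 .
\]
Start the chain \eqref{eq:chain} at $x$ and let $e_k=\E|X_k-T^k(x)|^2$. Then $e_0=0$ and
\[
e_{k+1}\le(1-\theta)e_k+4\theta R^2+2\gamma d=(1-\theta)e_k+\theta D^2,
\]
so $e_n\le D^2$. Consequently
\begin{equation}\label{eq:var}
P^n(u^2)(x)-(P^nu(x))^2=\operatorname{Var}u(X_n)\le\min\{\|u\|_\infty,\ D\Lip(u)\}^2 .
\end{equation}

We now bound this variance from below. If $v$ is bounded and Lipschitz, so is $Pv=g\circ T$, where $g(y)=\E\,v(y+\sqrt{2\gamma}Z)$ is smooth and
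\[
\nabla g(y)=\E\,\nabla v(y+\sqrt{2\gamma}Z)=(2\gamma)^{-1/2}\,\E\big[\big(v(y+\sqrt{2\gamma}Z)-g(y)\big)Z\big].
\]
Test each expression against a unit vector and apply the Cauchy--Schwarz inequality. As $T$ is $1$-Lipschitz, we get almost everywhere
\[
|\nabla Pv|^2\le P(|\nabla v|^2),\qquad 2\gamma|\nabla Pv|^2\le P(v^2)-(Pv)^2 .
\]
Applying $P$ preserves such inequalities, since $P(x,\cdot)$ has a density. Use the second inequality, and then the first one $k$ times, in the following telescoping sum:
\begin{align}
P^n(u^2)-(P^nu)^2&=\sum_{k=0}^{n-1}P^k\Big[P\big((P^{n-k-1}u)^2\big)-(P^{n-k}u)^2\Big]\notag\\
&\ge2\gamma\sum_{k=0}^{n-1}P^k\big(|\nabla P^{n-k}u|^2\big)\ge2\gamma n\,|\nabla P^nu|^2\quad\text{a.e.}\label{eq:reverse}
\end{align}
Comparing \eqref{eq:var} with \eqref{eq:reverse} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:step}}
\label{sec:proof-step}

Mollification approximates $u$ uniformly and increases neither $\|u\|_\infty$ nor $\Lip(u)$, so we may assume that $u$ is smooth with bounded derivatives. Let $Y\sim\pil$ be independent of $Z$, and set
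\[
H=\nabla^2\Ul(Y),\qquad Y_t=Y-t\nabla\Ul(Y)+\sqrt{2t}\,Z,\qquad\psi(t)=\E\,u(Y_t).
\]
Then $\psi$ is continuous and $\pil(Pu-u)=\psi(\gamma)-\psi(0)$. For $t>0$,
\[
\psi'(t)=(2t)^{-1/2}\,\E\ps{\nabla u(Y_t)}{Z}-\E\ps{\nabla u(Y_t)}{\nabla\Ul(Y)} .
\]
Apply \eqref{eq:ibp} to the first term in the variable $Z$, and to the second in the variable $Y$. They become $\E\tr\nabla^2u(Y_t)$ and $\E\tr[\nabla^2u(Y_t)(I-tH)]$. Subtracting, and then integrating by parts in $Z$ twice more, we find
\begin{equation}\label{eq:exact}
\begin{aligned}
\psi'(t)=t\,\E\tr\big[\nabla^2u(Y_t)H\big]&=\sqrt{t/2}\;\E\ps{\nabla u(Y_t)}{HZ}\\
&=\tfrac12\,\E\big[u(Y_t)\big(\ps{Z}{HZ}-\tr H\big)\big].
\end{aligned}
\end{equation}
Given $Y$, the second moments of $|HZ|$ and $\ps{Z}{HZ}-\tr H$ are $\|H\|_{\mathrm F}^2$ and $2\|H\|_{\mathrm F}^2$. Therefore $|\psi'(t)|\le A\min\{\|u\|_\infty,\sqrt{t/2}\Lip(u)\}$. Integrate over $(0,\gamma)$ and use $\sqrt2/3\le1/2$. \qed

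\subsection{Proof of Proposition~\ref{prop:curv}}
\label{sec:proof-curv}

Take $\varphi(s)=s+2/(1+s)$ in \eqref{eq:stein}. Then $s\varphi-\varphi'\ge s^2$ and $(1+\eta s)\varphi\le s+s^2/2+2\le s^2+5/2$. As $\eta\le1/2$, this yields $\pil(s^2)\le5\eta$.

The matrix $\nabla^2\Ul$ is positive semidefinite, so its Frobenius norm is at most its trace. Expanding $|\nabla\Ul-\nabla f|^2=s^2/\lambda$ shows that $|\nabla\Ul|^2\le2\ps{\nabla f}{\nabla\Ul}+s^2/\lambda$. By \eqref{eq:ibp} with $F=\nabla\Ul$ and then with $F=\nabla f$,
\[
A\le\pil(\tr\nabla^2\Ul)=\pil(|\nabla\Ul|^2)\le2\pil(\tr\nabla^2f)+\frac{\pil(s^2)}{\lambda}\le2dL_f+\frac{5\eta}{\lambda},
\]
as claimed. \qed

\end{document}
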